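# Valid Schemata of First-Order Modal Logics with Domain Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain shift rule of Lyon's sequent systems for first-order modal logics expresses that atomic predicates hold only of existing objects. The resulting logics are not closed under substitution, and we ask which schemata they validate. We answer this for the equality-free language and every finite combination of seriality, generalized path conditions, and increasing, decreasing, and non-empty domains. There are three outcomes, which can be read off from the frame conditions. The valid schemata form (I) the logic obtained by lifting the restriction on predicates, (II) a strictly larger, recursively enumerable logic for which we give a semantics, or (III) a $\Pi^0_2$-complete set. In the first two cases, the validity of a schema reduces to that of one computable instance. With varying domains, ten of the fifteen frame classes of the modal cube fall under (III), including those of K, S4, and S5. No effective proof system derives exactly their valid schemata.

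## 1 Introduction

A logic is usually presented through schemata, and a derivation with atomic formulae is expected to remain correct when complex formulae take their place. In first-order modal logic, this expectation conflicts with a natural semantic assumption: that an atomic predicate is false, at a world, of objects which do not exist there. Kripke [9] considered the assumption and declined it because substitution would fail. It is nevertheless central to the position known as *serious actualism*. Fine [5] studied its model theory under the name *Falsehood Principle*, including the question of when relations among non-existents can be analyzed into relations among existents. Hanson [7] recovered a substitution theorem by substituting predicate abstracts in place of arbitrary formulae.

The assumption also has a simple proof theory. Lyon [10] builds it into a family of logics $\mathsf{QK}(\mathcal C)$, indexed by sets $\mathcal C$ of frame conditions, and captures it in labeled and nested sequents by the *domain shift rule* $(ds)$. Read bottom-up, this rule adds the arguments of an antecedent atom to the domain of the current world. It lets one derive $p(y)\to\exists x\,p(x)$, although the instance $\neg p(y)\to\exists x\neg p(x)$ is invalid. The later systems of Lyon and Orlandelli [11, 12] use unrestricted predicates and have no such rule.

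What, then, are the valid *schemata* of $\mathsf{QK}(\mathcal C)$? Since $(ds)$ applies only to atoms, one might expect to obtain them by forgetting the assumption behind the rule. Similar questions have been studied for other logics without substitution, such as public announcement logic [8]. The schematic fragment of inquisitive logic is Medvedev's logic, recently shown to be undecidable [1]. Engström [3] proved that the schematic fragment of team logic agrees with a substitution-closed semantics over finite structures, but not over all structures. There is also a classical precedent for $\Pi^0_2$-completeness in Vardanyan's theorem [14] on the predicate schemata of arithmetical provability. We know of no earlier determination of the valid schemata, or of their complexity, for the logics considered here.

Our first contribution is to show that the expectation fails badly, already for the base logic and for S4 and S5 frames. On suitable frames, a formula can relate two families of objects that never coexist only through a finite case distinction. A substitution instance can therefore witness that a set is *finite*, with larger sets requiring longer instances. We use this to prove that the valid schemata are $\Pi^0_2$-complete, although the valid formulae are recursively enumerable.

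Our second contribution is to locate the exact boundary of this phenomenon within the family $\mathsf{QK}(\mathcal C)$, for finite $\mathcal C$. In every remaining case, we characterize the valid schemata semantically and compute, for each schema, a single instance whose validity implies that of all the others. The boundary is not monotone in $\mathcal C$: adding seriality to the base logic restores recursive enumerability, adding one path condition destroys it, and forbidding empty domains restores it again. All our proofs are semantic and do not depend on a particular calculus.

Section 2 introduces the logics and sorts the frame conditions into three types. Section 3 proves the lower bounds, and Section 4 constructs the test instances. Section 5 combines the two into the classification, and Section 6 concludes.

## 2 Preliminaries

### 2.1 First-order Modal Logics and Schemata

We use the language of [10]. It has denumerably many predicates of each arity $n\ge 0$, and no constants, function symbols, or equality:
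$$\varphi ::= p(\vec x)\mid\neg\varphi\mid\varphi\lor\varphi\mid\Diamond\varphi\mid\exists x\varphi .$$
The symbols $\land,\to,\leftrightarrow,\bot,\top,\Box,\forall$ are abbreviations. We put $\Diamond^{\le N}\varphi:=\bigvee_{0\le j\le N}\Diamond^j\varphi$ and define $\Box^{\le N}$ dually.

**Definition 1 (Frame, Model, Strict Model).** A *frame* $(W,R,D)$ consists of a non-empty set $W$, a binary relation $R$ on $W$, and a possibly empty set $D(w)$ for each $w\in W$, such that $D(W):=\bigcup_wD(w)$ is non-empty. A *model* adds sets $V(p,w)\subseteq D(W)^n$ for each $n$-ary $p$ and each $w$. It is *strict* iff $V(p,w)\subseteq D(w)^n$ for all $p$ and $w$.

Assignments $\mu$ take values in $D(W)$. Satisfaction $M,w,\mu\Vdash\varphi$ is defined as usual, with quantifiers at $w$ ranging over $D(w)$. We often write objects in place of the variables that denote them. We write $R^j(w)$, $R^{\le N}(w)$, and $R^*(w)$ for the sets of worlds reachable from $w$ in exactly $j$, at most $N$, and any number of steps, including zero.

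Throughout, $\mathcal C$ is a **finite** set of conditions from the following list:

- $S$: every world has a successor;
- $G(n,k)$: if $u\in R^n(w)$ and $v\in R^k(w)$, then $uRv$;
- $I_d$: if $wRu$, then $D(w)\subseteq D(u)$;
- $D_d$: if $wRu$, then $D(u)\subseteq D(w)$;
- $N_d$: every $D(w)$ is non-empty.

Thus $G(0,0)$, $G(1,0)$, $G(0,2)$, and $G(1,1)$ are reflexivity, symmetry, transitivity, and Euclideanity. We omit the trivial condition $G(0,1)$. The constant domain condition of [10] is the conjunction of $I_d$ and $D_d$. If one instead requires $D(w)=D(W)$ for all $w$, then every model is strict and our question does not arise.

A *$\mathcal C$-model* is a model whose frame satisfies $\mathcal C$. The logic $\mathsf{QK}(\mathcal C)$ of [10] consists of the formulae true at all worlds, under all assignments, in all strict $\mathcal C$-models. We write $\mathsf{QK}^+(\mathcal C)$ for the logic of all $\mathcal C$-models. Both are recursively enumerable by the standard translation into two-sorted first-order logic.

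**Definition 2 (Substitution, Valid Schema).** A *substitution* $\sigma$ assigns to each $n$-ary predicate $p$ a formula $\sigma p(x_1,\dots,x_n)$, and changes only finitely many predicates. Any further free variables of these formulae are its *parameters*. We obtain $\sigma\varphi$ by replacing each atom $p(\vec y)$ with $\sigma p(\vec y)$, renaming bound variables to avoid capture. The set of *valid schemata* is
$$\mathsf{Sch}(\mathcal C):=\{\varphi\mid \sigma\varphi\in\mathsf{QK}(\mathcal C)\text{ for every }\sigma\}.$$

Given $M$, $\sigma$, and $\mu$, let $M^{\sigma,\mu}$ be the model on the same frame in which $p$ holds of $\vec a$ at $w$ iff $M,w,\mu[\vec a/\vec x]\Vdash\sigma p(\vec x)$. The usual induction shows that, for every $\nu$ agreeing with $\mu$ on the parameters,
$$M,w,\nu\Vdash\sigma\varphi\quad\text{iff}\quad M^{\sigma,\mu},w,\nu\Vdash\varphi. \tag{1}$$
Strictness need not pass from $M$ to $M^{\sigma,\mu}$, but the following weaker property does.

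**Definition 3 (Horizon, Blind Model).** The *horizon* of $w$ is $H(w):=\bigcup_{u\in R^*(w)}D(u)$. Similarly, $H_N(w):=\bigcup_{u\in R^{\le N}(w)}D(u)$. A model is *$X$-blind at $w$* iff, for every $p$, membership of a tuple in $V(p,w)$ is unaffected by replacing an entry outside $X$ with another object outside $X$. It is *blind* iff it is $H(w)$-blind at every $w$. We write $\mathsf{QK}^b(\mathcal C)$ for the logic of blind $\mathcal C$-models.

**Lemma 4.** *We have $\mathsf{QK}^+(\mathcal C)\subseteq\mathsf{QK}^b(\mathcal C)\subseteq\mathsf{Sch}(\mathcal C)\subseteq\mathsf{QK}(\mathcal C)$, and $\mathsf{Sch}(\mathcal C)$ is a $\Pi^0_2$ set.*

*Proof.* The outer inclusions are immediate. Let $M$ be strict, and suppose that two assignments differ only on variables which both send outside $H(w)$. Then they satisfy the same formulae at $w$. This follows by induction, because an atom containing such a variable is false under both assignments, and $wRu$ implies $H(u)\subseteq H(w)$. Hence $M^{\sigma,\mu}$ is blind, and (1) gives the middle inclusion. The last claim holds because $\mathsf{QK}(\mathcal C)$ is recursively enumerable. ∎

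### 2.2 Types of Frame Conditions

**Definition 5 (Types).** Let $\mathcal G$ be the set of conditions $G(n,k)$ in $\mathcal C$. We call $\mathcal G$

- *graded* iff all its members have the form $G(m,m+1)$ with $m\geq 1$, which includes the case $\mathcal G=\emptyset$;
- *local* iff it is a non-empty subset of $\{G(0,0),G(1,0)\}$;
- *forward* iff all its members have the form $G(0,k)$, and $k\ge2$ for at least one of them;
- *mixed* otherwise.

The *type* of $\mathcal C$ is given by Figure 1.

| Path conditions, seriality, non-emptiness | $I_d,D_d\notin\mathcal C$ | $I_d\in\mathcal C$, $D_d\notin\mathcal C$ | $D_d\in\mathcal C$ |
|---|:-:|:-:|:-:|
| $\mathcal G$ graded, $S\notin\mathcal C$ | III | II | II |
| $\mathcal G$ graded, $S\in\mathcal C$, and ($\mathcal G=\emptyset$ or $N_d\in\mathcal C$) | I | I | II |
| $\mathcal G$ graded, $S\in\mathcal C$, $\mathcal G\ne\emptyset$, $N_d\notin\mathcal C$ | III | I | II |
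| $\mathcal G=\{G(0,0)\}$ | I | I | II |
| $\mathcal G=\{G(0,0),G(1,0)\}$ | I | II | II |
| $\mathcal G=\{G(1,0)\}$, $S\in\mathcal C$ | I | II | II |
| $\mathcal G=\{G(1,0)\}$, $S\notin\mathcal C$ | II | II | II |
| $\mathcal G$ forward or mixed | III | II | II |

**Figure 1.** The type of $\mathcal C$. Theorem 17 shows that the types correspond to the three outcomes in the abstract.

**Lemma 6.**

1. *If a frame satisfies $G(m,m+1)$ with $m\ge1$, then $R(u)=R^{j+1}(r)$ whenever $j\ge m$ and $u\in R^j(r)$.*
2. *If $\mathcal G$ is mixed, there is an $m\ge1$ such that all frames satisfying $\mathcal G$ satisfy $G(m,m+1)$.*
3. *If $\mathcal G$ is forward or mixed, there is an $N$ such that $R^*=R^{\le N}$ in all frames satisfying $\mathcal G$.*

*Proof.* (1) We use induction on $j$, for all $r$ simultaneously. The case $j=m$ is the condition itself. For the step, let $rRr'$, $u'\in R^{j-1}(r')$, and $u'Ru$. The hypothesis for $r$ gives
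$$R^{j+1}(r)=R(u')\subseteq R^j(r')\subseteq R^{j+1}(r).$$
The hypothesis for $r'$ then gives $R(u)=R^{j+1}(r')=R^{j+2}(r)$.

(2) Suppose that $G(n,k)$ holds with $n\ge1$ and $m:=n+k-1\ge1$. Let $u\in R^m(r)$ and $v\in R^{m+1}(r)$. Choose $s\in R^k(r)$ with $u\in R^{n-1}(s)$, and $t\in R^n(r)$ with $v\in R^k(t)$. Applying $G(n,k)$ at $r$ gives $tRs$, so $u\in R^n(t)$. Applying it at $t$ gives $uRv$, as required.

If a mixed set contains no such $G(n,k)$, it contains $G(1,0)$ and some $G(0,k)$ with $k\ge2$. These imply $G(1,k-1)$, to which the argument applies.

(3) It suffices to shorten every sufficiently long path $w_0Rw_1R\cdots Rw_\ell$. The set $\mathcal G$ contains some $G(n,k)$ with $k\neq n+1$, and we can choose $k\ge n+2$ if $\mathcal G$ is forward. If $k\ge n+2$ and $\ell\ge k$, then $w_nRw_k$ is a shortcut.

Otherwise, $\mathcal G$ is mixed and $k\le n$. Take $m$ from (2) and let $\ell\ge m+n+2$. Then $w_{m+n}Rw_{m+k}$, so $w_{m+k}\in R^{m+n+1}(w_0)$. By (1), $w_{m+k}Rw_{m+n+2}$, which is a shortcut. ∎

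## 3 Finiteness Tests

In this section we prove that $\mathsf{Sch}(\mathcal C)$ is $\Pi^0_2$-hard when $\mathcal C$ has type III. We begin with the model that motivates the construction.

**Example 7.** Let $A$ be a non-empty set containing distinct elements $a_1,\dots,a_s$, and let $c_0,\dots,c_s$ be distinct objects outside $A$. Take three worlds $r,w,v$ with $rRwRv$, possibly with further edges, and put
$$D(r)=D(v)=A,\qquad D(w)=\{c_0,\dots,c_s\}.$$
At each world $u$, let $V(q_i,u)=\{a_i,c_i\}\cap D(u)$. This valuation is strict. On $A\times D(w)$, the formula
$$\bigvee_{1\le i\le s}\big(\Diamond q_i(x)\land q_i(y)\big) \tag{2}$$
defines at $w$ the matching $\{(a_i,c_i)\mid 1\le i\le s\}$, although $a_i$ and $c_i$ never coexist. Each pair costs one disjunct. We will isolate conditions under which no formula can define an infinite matching of this kind.

Fix a unary predicate $U$ and a binary predicate $\approx$, and put
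$$\delta(x,x'):=U(x)\land U(x')\land\neg\, x\approx x'.$$
We also reserve infinitely many *auxiliary* predicates of each arity, distinct from $U$, $\approx$, and the arithmetical predicates used in Theorem 12.

**Definition 8 (Finiteness Test).** A sentence $\gamma$ in $U$, $\approx$, and auxiliary predicates is a *finiteness test for $\mathcal C$* iff the following hold.

- **(T1)** Suppose that $M$ is a strict $\mathcal C$-model and $M^{\sigma,\mu},r\Vdash\gamma$. Then there is no infinite $X\subseteq D(r)$ such that $M^{\sigma,\mu},r\Vdash\delta(a,a')$ for all distinct $a,a'\in X$.
- **(T2)** For every non-empty $A$ and finite $B\subseteq A$, there are a strict $\mathcal C$-model $M$, a world $r$, and a parameter-free $\sigma$ such that $M,r\Vdash\sigma\gamma$, $D(r)=A$, $V(U,r)=B$, and $V(\approx,r)$ is the identity on $A$. Moreover, $\sigma$ changes only one predicate, which is auxiliary, and replaces it by a formula in auxiliary predicates.

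To verify (T1), we need two lemmas that limit definability in strict models. Both concern a world $r$ and a coloring of $R^*(r)$ in black and white. We call the coloring *separating* iff $r$ is white and $D(u)\cap D(v)=\emptyset$ whenever $u\in R^*(r)$ and $v\in R^*(u)$ have different colors.

An object is *white at $u$* iff it exists at no black world of $R^*(u)$, and *black at $u$* iff it exists at no white world of $R^*(u)$. It may be both. These properties persist along $R$. Under a separating coloring, every element of $D(u)$ has, at $u$, the color of $u$.

The first lemma is a decomposition argument in the style of Feferman and Vaught [4].

**Lemma 9.** *Let $M$ be strict, with a separating coloring of $R^*(r)$. Let $w\in R^*(r)$ be black, and suppose that $R(u)=R^{j+1}(w)$ for all $j\geq 0$ and $u\in R^j(w)$. Then, for each formula $\psi(x,y)$ with fixed values for its parameters, the sets*
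$$\{c\in D(w)\mid M,w\Vdash\psi(a,c)\},\qquad a\in D(r),$$
*form a finite family.*

*Proof.* Call $(u,\vec a,\vec c)$ *$j$-admissible* iff $u\in R^j(w)$, the entries of $\vec a$ are white at $u$, and those of $\vec c$ are black at $u$. Consider a formula $\chi(\vec x,\vec y)$, where $\vec x$ and $\vec y$ are disjoint lists covering its free variables other than the parameters. We claim that for each $j$ there are finite families $(X_i,Y_i)_i$ and $(X'_i,Y'_i)_i$ such that, for all $j$-admissible triples,
$$M,u\Vdash\chi(\vec a,\vec c)\iff
\begin{cases}
(u,\vec a)\in X_i\text{ and }\vec c\in Y_i\text{ for some }i,&\text{if $u$ is white},\\
\vec a\in X'_i\text{ and }(u,\vec c)\in Y'_i\text{ for some }i,&\text{if $u$ is black}.
\end{cases}$$
We argue by induction on $\chi$, for all $j$ and all choices of the lists. We treat white $u$, as the other case is symmetric.

An atom containing a variable from $\vec y$ is false by strictness. The truth of any other atom depends only on $(u,\vec a)$. The Boolean cases hold because finite unions of rectangles are closed under union and complement.

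For $\exists z\chi$, take $z$ new and append it to $\vec x$. The triple $(u,\vec a\,o,\vec c)$ is $j$-admissible for every $o\in D(u)$. It therefore suffices to replace each $X_i$ obtained for $\chi$ by
$$\{(u,\vec a)\mid(u,\vec a\,o)\in X_i\text{ for some }o\in D(u)\}.$$

For $\Diamond\chi$, take the families for $\chi$ and $j+1$. We have $R(u)=R^{j+1}(w)$, and $(v,\vec a,\vec c)$ is $(j+1)$-admissible for every $v$ in this set. Thus $\Diamond\chi(\vec a,\vec c)$ holds at $u$ iff, for some $i$, either

- $(v,\vec a)\in X_i$ for some white $v\in R^{j+1}(w)$, and $\vec c\in Y_i$; or
- $\vec a\in X'_i$, and $(v,\vec c)\in Y'_i$ for some black $v\in R^{j+1}(w)$.

Each alternative is the conjunction of a condition on $\vec a$ and a condition on $\vec c$. This proves the claim.

Finally, $(w,a,c)$ is $0$-admissible for all $a\in D(r)$ and $c\in D(w)$. Hence the set in the statement is determined by $\{i\mid a\in X'_i\}$. ∎

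Forward conditions, such as transitivity, do not make successor sets coincide. For them, we instead move to a world beyond which the relevant modal formulae have stabilized.

**Lemma 10.** *Let $M$ be strict and satisfy $G(0,k)$ with $k\ge2$. Suppose that $R^*(r)$ has a separating coloring with at least one black world. Suppose also that $R^*(v)$ is entirely white whenever $v$ is white and reachable from a black world. Then, for each $\psi(x,y)$ with fixed values for its parameters and each infinite $X\subseteq D(r)$, there are a black $w\in R^*(r)$ and distinct $a,a'\in X$ such that*
$$M,w\Vdash\forall y\,(\psi(a,y)\leftrightarrow\psi(a',y)).$$

*Proof.* We may assume that neither $x$ nor a parameter is bound in $\psi$. Call all other variables, including $y$, *inner*. Let $\Sigma$ be the set of subformulae of $\psi$ of the form $\Diamond\chi$. For each of these, obtain $\chi^\circ$ from $\chi$ by replacing with $\bot$ every atom that contains an occurrence of an inner variable free in $\chi$. Only $x$ and parameters are free in $\chi^\circ$.

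Put $h:=k-1$ and choose a finite $X_0\subseteq X$ with more than $2^{h|\Sigma|}$ elements. For $u\in R^*(r)$, define
$$t(u):=\{(\Diamond\chi,a)\in\Sigma\times X_0\mid M,v\Vdash\chi^\circ(a)\text{ for some white }v\in R(u)\}.$$
If $u'\in R^j(u)$ and $h$ divides $j$, then $R(u')\subseteq R(u)$ by $G(0,k)$, and so $t(u')\subseteq t(u)$.

For black $u$ and an integer $i$, consider the finite set
$$P(u,i):=\{(t(v),\,(i+j)\bmod h)\mid j\ge0,\ v\in R^j(u)\text{ black}\}.$$
Its size does not depend on $i$. Choose a black $w$ for which this size is least. If $u\in R^j(w)$ is black, then $P(u,j)\subseteq P(w,0)$, so the two sets are equal.

Now let $u\in R^j(w)$ and $u'\in R^{j'}(w)$ be black, with $j\equiv j'\pmod h$. Then $(t(u'),j\bmod h)\in P(w,0)=P(u,j)$. Hence $t(u')=t(v)$ for some $v$ reached from $u$ in a number of steps divisible by $h$, which gives $t(u')\subseteq t(u)$. By symmetry, $t(u')=t(u)$.

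So $t$ takes at most $h$ values on the black worlds of $R^*(w)$. By the size of $X_0$, there are distinct $a,a'\in X_0$ such that
$$(\Diamond\chi,a)\in t(u)\iff(\Diamond\chi,a')\in t(u) \tag{3}$$
for all $\Diamond\chi\in\Sigma$ and all black $u\in R^*(w)$.

We prove the following by induction on subformulae $\chi$ of $\psi$. If $u\in R^*(w)$ is black and the free inner variables of $\chi$ have values that are black at $u$, then $\chi$ has the same truth value at $u$ for $x\mapsto a$ as for $x\mapsto a'$.

An atom containing $x$ is false in both cases, since $D(r)\cap D(u)=\emptyset$. Other atoms and the Boolean cases are immediate. A quantifier at $u$ assigns to an inner variable an object that is black at $u$, so the hypothesis applies.

For $\Diamond\chi$, black successors are covered by the hypothesis. If $v$ is a white successor, then $R^*(v)$ is entirely white, so the values of the free inner variables exist nowhere in $R^*(v)$. By strictness, $\chi$ and $\chi^\circ$ agree at $v$. Hence, by (3), there is a white witness for $a$ iff there is one for $a'$.

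Taking $\chi=\psi$ and $u=w$ completes the proof. ∎

**Lemma 11.** *Every $\mathcal C$ of type III has a finiteness test.*

*Proof.* Let $b,e,p$ be auxiliary predicates of arities $0,1,2$. Given $N$, write $\boxplus$ for $\Box^{\le N}$, and let $\gamma_N$ be the conjunction of
$$\neg b\ \land\ \boxplus\forall x\,e(x)\ \land\ \boxplus\big(b\to\forall x\boxplus(e(x)\to b)\big)\ \land\ \boxplus\big(\neg b\to\forall x\boxplus(e(x)\to\neg b)\big) \tag{4}$$
and
$$\forall x\forall x'\Big(\delta(x,x')\to\boxplus\big(b\to\exists y\,(p(x,y)\land\neg p(x',y))\big)\Big). \tag{5}$$

Suppose that $M$ is strict, that $M^{\sigma,\mu},r\Vdash\gamma_N$, and that $R^*(u)=R^{\le N}(u)$ for all $u\in R^*(r)$. Color a world of $R^*(r)$ black iff $b$ holds there in $M^{\sigma,\mu}$. By (4), this coloring is separating. Indeed, if $v\in R^*(u)$, then any object in $D(u)\cap D(v)$ satisfies $e$ at $v$, which forces $v$ to have the color of $u$.

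Let $\psi:=\sigma p$, with parameters evaluated by $\mu$. If $X$ is an infinite set violating (T1), then (5) gives:

$(*)$ For every black $w\in R^*(r)$, the sets $\{c\in D(w)\mid M,w\Vdash\psi(a,c)\}$, for $a\in X$, are pairwise distinct.

For (T2), take the model of Example 7 with $B=\{a_1,\dots,a_s\}$. Make $b$ true only at $w$, put $V(e,u)=D(u)$ for all $u$, and interpret $U$ and $\approx$ at $r$ as required. Let $\sigma p$ be (2). Then $\sigma\gamma_N$ holds at $r$, and all domains are non-empty. We are still free to add edges to $rRwRv$. There are now four cases.

*(i) $\mathcal G$ is mixed.* Take $m$ and $N$ from Lemma 6, and let $\gamma:=\gamma_N\land\Diamond^mb$. For (T1), choose a black $w\in R^m(r)$. If $u\in R^j(w)$, then Lemma 6(1) gives
$$R(u)\subseteq R^{j+1}(w)\subseteq R^{m+j+1}(r)=R(u).$$
Thus Lemma 9 applies and contradicts $(*)$. For (T2), use the universal relation on $\{r,w,v\}$, which satisfies $S$ and every path condition.

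*(ii) $\mathcal G$ is forward.* Take $N$ from Lemma 6, and let
$$\gamma:=\gamma_N\land\Diamond b\land\boxplus\big(b\to\boxplus(\neg b\to\boxplus\neg b)\big).$$
The additional conjuncts supply the remaining hypotheses of Lemma 10, which contradicts $(*)$. For (T2), use the reflexive and transitive closure of $rRwRv$. It satisfies $S$ and every $G(0,k)$, and makes the additional conjuncts true.

*(iii) $\mathcal G$ is graded and $S\notin\mathcal C$.* Let $\gamma:=\gamma_2\land\Diamond b\land\Box^3\bot$. If $\gamma$ holds at $r$, all paths from $r$ have length at most two. Any black $w\in R(r)$ then satisfies the hypothesis of Lemma 9, since its successors have no successors. This contradicts $(*)$. For (T2), use only the edges $rRw$ and $wRv$. This relation satisfies every $G(m,m+1)$.

*(iv) $\mathcal G$ is graded and non-empty, $S\in\mathcal C$, and $N_d\notin\mathcal C$.* Here we use a different sentence. Choose $G(m,m+1)\in\mathcal G$, let $p'$ be a unary auxiliary predicate, and put
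$$\gamma:=\Box^m\forall x\bot\ \land\ \forall x\forall x'\big(\delta(x,x')\to\Diamond^m(p'(x)\land\neg p'(x'))\big).$$

For (T1), all worlds of $R^m(r)$ have empty domains and the same successors. The formula $\sigma p'(x)$ is a Boolean combination of atoms, existential formulae, and finitely many formulae $\Diamond\chi$. At these worlds, existential formulae and atoms containing $x$ are false, while the truth of $\Diamond\chi(a)$ does not depend on the world. Any infinite set therefore contains distinct $a,a'$ that agree on $\sigma p'$ throughout $R^m(r)$. By $\gamma$, such elements of $D(r)$ cannot satisfy $\delta$.

For (T2), take disjoint sets of worlds $W_0,W_1,\dots$, where $W_m=\{u_0,\dots,u_s\}$, all other sets are singletons, and $W_0=\{r\}$. Let each world of $W_j$ see exactly the worlds of $W_{j+1}$. Give the worlds of $W_m$ the empty domain and all others the domain $A$. This frame satisfies $\mathcal C$. For $B=\{a_1,\dots,a_s\}$, make $b_i$ true only at $u_i$, and let $q_i$ have extension $\{a_i\}$ at the world of $W_{m+1}$. Then
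$$\sigma p'(x):=\bigvee_{1\le i\le s}(b_i\land\Diamond q_i(x))$$
makes $\sigma\gamma$ true at $r$. ∎

**Theorem 12 (Non-axiomatizability).** *If $\mathcal C$ has type III, then $\mathsf{Sch}(\mathcal C)$ is $\Pi^0_2$-complete under many-one reductions, even when restricted to sentences.*

*Proof.* Lemma 4 gives the upper bound. The set $\mathrm{Tot}$ of indices of total computable functions is $\Pi^0_2$-complete [13]. We use two standard facts about arithmetic [6, Chapter I]:

- there is a bounded formula $T$ such that $i\in\mathrm{Tot}$ iff $\mathbb N\models\forall z\exists y\,T(\bar i,z,y)$;
- Robinson's finitely axiomatized arithmetic $\mathrm Q$ proves every true $\Sigma_1$ sentence.

Writing $\mathsf s$ for successor, let
$$\theta_i:=\mathrm Q\land\exists z\Big(U(0)\land\forall x\big(U(x)\land x\ne z\to U(\mathsf sx)\big)\land\forall y\neg T(\bar i,z,y)\Big).$$

We claim that $\theta_i$ has a model with $U$ finite iff $i\notin\mathrm{Tot}$. If $n$ witnesses $i\notin\mathrm{Tot}$, take $\mathbb N$ with $U=\{0,\dots,n\}$. Conversely, in a model with $U$ finite, the witness for $z$ must be the value of a numeral $\bar n$. Otherwise, $U$ would contain the pairwise distinct values of all numerals. The sentence $\exists y\,T(\bar i,\bar n,y)$ thus fails in a model of $\mathrm Q$, and so it is false in $\mathbb N$.

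Turn $\theta_i$ into a sentence $\theta_i'$ of our language in the usual way. Replace constants and functions by their graphs, with axioms of totality and functionality. Then replace equality by $\approx$, with axioms making it a congruence for all predicates of the sentence. Let $\gamma$ be a finiteness test for $\mathcal C$. We show that
$$i\in\mathrm{Tot}\quad\text{iff}\quad\neg(\theta'_i\land\gamma)\in\mathsf{Sch}(\mathcal C).$$

Suppose that the right side fails. By (1), $M^{\sigma,\mu},r\Vdash\theta'_i\land\gamma$ for some strict $\mathcal C$-model $M$ and some $\sigma,\mu,r$. Since $\theta'_i$ has no modalities, it holds in the structure induced on $D(r)$ by the valuation of $M^{\sigma,\mu}$ at $r$. This structure is non-empty because $\theta'_i$ has an existential conjunct. Its quotient by $\approx$ is a model of $\theta_i$, in which $U$ is finite by (T1). Hence $i\notin\mathrm{Tot}$.

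Conversely, suppose that $i\notin\mathrm{Tot}$. Take a model of $\theta_i$ with universe $A$ in which $U$ is a finite set $B$, and obtain $M,r,\sigma$ from (T2). Interpret the arithmetical predicates at $r$ as in that model. They do not occur in $\sigma\gamma$, and $\sigma$ fixes $\theta'_i$. Therefore $M,r\Vdash\sigma(\theta'_i\land\gamma)$. ∎

## 4 Test Instances

We now turn to types I and II. Given a counter-model to $\varphi$, we will store its valuation in a strict model and recover it by a substitution that depends only on $\varphi$ and $\mathcal C$. All predicates introduced for storage are fresh and pairwise distinct, and their extensions are empty unless specified.

**Example 13.** Suppose that a model is $D(w)$-blind at every $w$. A unary predicate $p$ is then determined at $w$ by its restriction to $D(w)$ and by one truth value, shared by all objects outside $D(w)$. Store these in a unary $p_1$ and a propositional $p_0$, and let $e$ have extension $D(w)$. The new valuation is strict, and $p_1(x)\lor(p_0\land\neg e(x))$ recovers $p$.

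The next lemma extends this idea to finitely many named objects, which may exist only at later worlds. Let $\varphi$ have free variables $y_1,\dots,y_l$. For $N\ge0$, put
$$\kappa_0(x):=\neg\Diamond^{\le N}e(x),\qquad\kappa_j(x):=\Diamond^{\le N}q_j(x)\quad(1\le j\le l).$$
For each $n$-ary predicate $p$ of $\varphi$, define
$$\rho_Np(\vec x):=\bigvee_f\Big(p_f(\vec x_f)\land\bigwedge_{i\in\operatorname{dom}f}\kappa_{f(i)}(x_i)\Big).$$
Here $f$ ranges over the partial functions from $\{1,\dots,n\}$ to $\{0,\dots,l\}$, and $\vec x_f$ lists the $x_i$ with $i\notin\operatorname{dom}f$.

**Lemma 14.** *For every model $M$ and assignment $\mu$, there is a strict model $M'$ on the same frame with the following properties.*

1. *Suppose that $M$ is $H_N(w)$-blind at $w$. If each entry of $\vec a$ lies in $D(w)$, lies outside $H_N(w)$, or equals some $\mu(y_j)$, then $M',w\Vdash\rho_Np(\vec a)$ iff $\vec a\in V(p,w)$.*
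2. *Suppose that $M$ is $H_N(w)$-blind at every $w$, and that $N=0$ or $M$ has increasing domains. Then $M',w,\mu\Vdash\rho_N\varphi$ iff $M,w,\mu\Vdash\varphi$, for every $w$.*

*Proof.* Put $V'(e,w):=D(w)$ and $V'(q_j,w):=\{\mu(y_j)\}\cap D(w)$. Then $\kappa_0(a)$ holds at $w$ iff $a\notin H_N(w)$. For $j\ge1$, $\kappa_j(a)$ holds at $w$ iff $a=\mu(y_j)\in H_N(w)$.

Say that $\vec a$ *fits $f$ at $w$* iff $a_i\in D(w)$ for $i\notin\operatorname{dom}f$, and $\kappa_{f(i)}(a_i)$ holds at $w$ for $i\in\operatorname{dom}f$. Define
$$V'(p_f,w):=\{\vec a_f\mid\vec a\in V(p,w)\text{ and }\vec a\text{ fits }f\text{ at }w\}.$$
This valuation is strict.

A tuple as in (1) fits some $f$. So if it belongs to $V(p,w)$, it satisfies the corresponding disjunct. Conversely, suppose that $\vec a$ satisfies the disjunct for $f$. Then some $\vec a'\in V(p,w)$ fits $f$ and has $\vec a'_f=\vec a_f$. At each position, the entries of $\vec a$ and $\vec a'$ are equal or both lie outside $H_N(w)$. Blindness gives $\vec a\in V(p,w)$.

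Part (2) follows by induction on subformulae. For $N=0$, part (1) covers all tuples. With increasing domains, a subformula is evaluated at a world $u$ only with the values of its free variables in $D(u)\cup\{\mu(y_1),\dots,\mu(y_l)\}$, and part (1) covers these tuples. ∎

In the other constructions, we first unravel the counter-model up to the modal depth of $\varphi$, as is standard [2, Chapter 2]. We then attach worlds at which all objects exist. These worlds are out of reach of $\varphi$, but within reach of its instances.

**Theorem 15 (Test Instances).** *Let $\mathcal C$ have type I or II. From $\varphi$ one can compute a parameter-free substitution $\sigma_\varphi$ such that $\sigma_\varphi\varphi\in\mathsf{QK}(\mathcal C)$ implies $\varphi\in\mathsf{QK}^b(\mathcal C)$. If $\mathcal C$ has type I, it implies $\varphi\in\mathsf{QK}^+(\mathcal C)$.*

*Proof.* Let $M,w_0,\mu\nVdash\varphi$, where $M$ is a $\mathcal C$-model, assumed blind if $\mathcal C$ has type II. We must falsify $\sigma_\varphi\varphi$ in a strict $\mathcal C$-model. Let $d$ be the larger of $1$ and the modal depth of $\varphi$. The following six cases cover all entries I and II of Figure 1.

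*(a) $D_d\in\mathcal C$, or $I_d,G(1,0)\in\mathcal C$.* The type is II. Domains are decreasing, so $H(w)=H_0(w)$ for all $w$. Take $\sigma_\varphi:=\rho_0$ and apply Lemma 14(2). From now on, assume that (a) does not apply.

*(b) $I_d\in\mathcal C$, and $\mathcal G$ is forward or mixed.* The type is II, and $H(w)=H_N(w)$ for the $N$ of Lemma 6(3). Take $\sigma_\varphi:=\rho_N$ and apply Lemma 14(2).

*(c) $I_d\in\mathcal C$, and $\mathcal G$ is graded.* We define a model $M^\flat$ whose worlds are arranged in levels.

- For $j\le d$, the worlds of level $j$ are the pairs $(u,j)$ with $u\in R^j(w_0)$. They inherit the domain and valuation of $u$.
- For $j>d$, there is one world $\infty_j$ of level $j$, with domain $D(W)$ and empty valuation.
- For $j<d$, $(u,j)$ sees the worlds $(v,j+1)$ with $uRv$. For $j\ge d$, each world of level $j$ sees just $\infty_{j+1}$.

Formulae of modal depth at most $d-j$ have the same truth value at $(u,j)$ as at $u$. Hence $\varphi$ fails at $(w_0,0)$.

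The construction preserves $S$, $N_d$, and $I_d$. It also preserves each $G(m,m+1)$. To see this, let $t$ and $t'$ be reached from one world in $m$ and $m+1$ steps, so that $t'$ is one level above $t$. If $t'$ has level at most $d$, apply the condition in $M$ to the projected paths. Otherwise, $t$ sees $t'$ by definition.

We check that $M^\flat$ is $H_{d+1}(t)$-blind at each $t$. If $t$ reaches some $\infty_j$, it reaches one within $d+1$ steps. Then $H_{d+1}(t)=D(W)$, and there is nothing to check. This covers all worlds when $S\in\mathcal C$, which is the type I case.

Otherwise, $t=(u,j)$ and all paths from $u$ in $M$ have length less than $d-j$. All these paths lift to $M^\flat$, so $H_{d+1}(t)=H(u)$, and we use the blindness of $M$. Lemma 14(2) therefore applies to $M^\flat$ with $\sigma_\varphi:=\rho_{d+1}$.

*(d) $I_d\notin\mathcal C$, $\mathcal G$ is graded, and $S,N_d\in\mathcal C$.* Start with the model $M^\flat$ of (c). For each world $t$ of level at most $d$, choose $c_t\in D(t)$. Add a new object $n_t$ to the domain of $t$ and to the domains of all $\infty_j$. The resulting frame satisfies $\mathcal C$.

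Let $\pi$ fix the old objects and send $n_t$ to $c_t$. Let $V^\sharp(p,t)$ be the inverse image of $V^\flat(p,t)$ under $\pi$, for all worlds $t$, and call this model $M^\sharp$. The map $\pi$ sends each new domain onto the corresponding old domain. As the language has no equality, induction gives
$$M^\sharp,t,\nu\Vdash\chi\quad\text{iff}\quad M^\flat,t,\pi\circ\nu\Vdash\chi.$$
So $\varphi$ still fails at $(w_0,0)$.

We now use $n_t$ as a name for $t$. Define a strict valuation on the same frame by
$$V'(q,t):=\{n_t\},\qquad V'(p^*,\infty_{d+1}):=\{(n_t,\vec a)\mid\vec a\in V^\sharp(p,t)\},$$
where $t$ ranges over the worlds of level at most $d$. Put
$$\sigma_\varphi p(\vec x):=\exists z\big(q(z)\land\Diamond^{\le d+1}p^*(z,\vec x)\big).$$
By seriality, each such $t$ reaches $\infty_{d+1}$ within $d+1$ steps. Thus $\sigma_\varphi p$ defines $V^\sharp(p,t)$ at $t$, and (1) shows that $\sigma_\varphi\varphi$ fails at $(w_0,0)$.

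*(e) $\mathcal G\subseteq\{G(0,0),G(1,0)\}$, and $\mathcal C$ contains $S$ or $G(0,0)$.* We use the second assumption only to ensure that every world in $R^*(w_0)$ has a successor.

For $j\le d$, take as worlds of level $j$ the $R$-paths $(w_0,\dots,w_j)$, with the domain and valuation of $w_j$. For each path $t$ of level $d$, add a world $t^+$ of level $d+1$ with domain $D(W)$ and empty valuation. Each path of level below $d$ sees its one-step extensions, each $t$ of level $d$ sees $t^+$, and each $t^+$ sees itself. Close this relation under reflexivity and symmetry as far as $\mathcal G$ requires. The frame is serial and satisfies $\mathcal C$. In particular, if $I_d\in\mathcal C$, no symmetric closure is taken, because (a) does not apply.

The successors of a path of level below $d$ project onto the successors of its last world, and an edge raises the level by at most one. By induction, formulae of modal depth at most $d-j$ have the same truth value at $(w_0,\dots,w_j)$ as at $w_j$. Hence $\varphi$ fails at $(w_0)$.

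For the strict valuation, make $b_j$ true exactly at level $j$, and put $V'(p_j,(w_0,\dots,w_d)^+):=V(p,w_j)$ for $j\le d$. Define
$$\tau p(\vec x):=\bigvee_{0\le j\le d}\big(b_j\land\Diamond^{d+1-j}p_j(\vec x)\big).$$
A walk of length $d+1-j$ from $(w_0,\dots,w_j)$ to level $d+1$ must ascend at every step. It therefore ends at some $t^+$ where $t$ extends $(w_0,\dots,w_j)$. At least one such walk exists. So $\tau p$ defines $V(p,w_j)$ at this path, and $\sigma_\varphi:=\tau$ is as required.

*(f) $\mathcal G=\{G(1,0)\}$ and $S\notin\mathcal C$.* The type is II. Put
$$\sigma_\varphi p:=(\Diamond\top\land\tau p)\lor(\Box\bot\land\rho_0p).$$
If $w_0$ has a successor, then by symmetry so does every world of $R^*(w_0)$. The construction of (e) then gives a serial model, in which $\sigma_\varphi p$ is equivalent to $\tau p$.

If $w_0$ has no successor, then $H(w_0)=H_0(w_0)$. By Lemma 14(1), there is a strict model on the same frame in which $\sigma_\varphi p$ defines $V(p,w_0)$ at $w_0$. No other world affects the truth of $\varphi$ there. ∎

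## 5 Classification of the Valid Schemata

It remains to separate type II from type I.

**Lemma 16.** *If $\mathcal C$ has type II, then $\mathsf{QK}^+(\mathcal C)\ne\mathsf{QK}^b(\mathcal C)$.*

*Proof.* Consider the formula
$$\beta_N:=\Box^{\le N}\big(\forall x\,e(x)\land\neg e(y)\land\neg e(z)\big)\to\big(p(y)\to p(z)\big).$$
Its antecedent places the values of $y$ and $z$ outside $H_N(w)$. So $\beta_N$ holds at every world of a blind model at which $H(w)=H_N(w)$.

In cases (a) and (b) of Theorem 15, this gives $\beta_N\in\mathsf{QK}^b(\mathcal C)$ for a suitable $N$. To falsify it in a non-blind model, take two worlds $w,u$ with $R$ the identity, $D(w)=\{a\}$, and $D(u)=\{c,c'\}$. This frame satisfies all our conditions. Put $V(e,w)=\{a\}$ and $V(p,w)=\{c\}$, and assign $c$ to $y$ and $c'$ to $z$.

In the remaining cases of type II, $\mathcal C$ contains neither $S$ nor $G(0,0)$. The formula $\Box\bot\to\beta_0$ holds in all blind models. It fails in the model above with $R=\emptyset$, which is a $\mathcal C$-model. ∎

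**Theorem 17 (Trichotomy).** *Let $\mathcal C$ be a finite set of conditions among $S$, $G(n,k)$, $I_d$, $D_d$, and $N_d$.*

1. *If $\mathcal C$ has type I, then $\mathsf{Sch}(\mathcal C)=\mathsf{QK}^+(\mathcal C)$.*
2. *If $\mathcal C$ has type II, then $\mathsf{Sch}(\mathcal C)=\mathsf{QK}^b(\mathcal C)\supsetneq\mathsf{QK}^+(\mathcal C)$.*
3. *If $\mathcal C$ has type III, then $\mathsf{Sch}(\mathcal C)$ is $\Pi^0_2$-complete.*

*In the first two cases, $\varphi\in\mathsf{Sch}(\mathcal C)$ iff $\sigma_\varphi\varphi\in\mathsf{QK}(\mathcal C)$. Consequently, $\mathsf{Sch}(\mathcal C)$ is recursively enumerable iff $\mathcal C$ has type I or II.*

*Proof.* If $\varphi\in\mathsf{Sch}(\mathcal C)$, then every instance of $\varphi$ belongs to $\mathsf{QK}(\mathcal C)$. For types I and II, Theorem 15 and Lemma 4 therefore give the equalities and the stated equivalence. The equivalence yields recursive enumerability. The proper inclusion is Lemma 16, and (3) is Theorem 12. ∎

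Thus, in type I, any sound and complete calculus for the unrestricted semantics derives exactly the valid schemata. In type II, a schema can be established by deriving its test instance in a calculus for $\mathsf{QK}(\mathcal C)$. In type III, no calculus with finite, effectively checkable proofs is sound and complete for the valid schemata. Reading off Figure 1 gives the following.

**Corollary 18 (The Modal Cube).** *Consider varying domains, with or without $N_d$.*

1. *Over the frames for KD, KT, KDB, and KTB, the valid schemata form the logic of unrestricted models.*
2. *Over the frames for KB, they form a strictly larger, recursively enumerable set.*
3. *Over the frames for K, K4, KD4, S4, K5, KD5, K45, KD45, KB5, and S5, they form a $\Pi^0_2$-complete set.*

**Example 19.** Start from $\mathcal C=\emptyset$ and successively add $S$, $G(1,2)$, $N_d$, $G(0,0)$, and $D_d$. The six sets have types III, I, III, I, III, and II. Recursive enumerability therefore changes at every step of this increasing chain.

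**Remark 20.** Theorem 17 remains true if substitutions may not have parameters, because those in (T2) and Theorem 15 have none. Theorem 12 also remains true if we add an equality predicate interpreted at $w$ as the identity on $D(w)$, because the proofs of (T1) use nothing about atoms except strictness. We make no such claim for Theorem 15, whose case (d) duplicates objects.

## 6 Conclusion

We classified the valid schemata of the logics $\mathsf{QK}(\mathcal C)$ for all finite $\mathcal C$. The assumption behind the domain shift rule concerns only atoms, but its effect on schemata disappears exactly in type I. In type II, its only effect is that objects beyond the horizon of a world are indiscernible there. In type III, it allows substitution instances to witness finiteness, and the valid schemata cannot be recursively axiomatized.

Two questions remain. The first is whether the logics of type II have natural cut-free nested calculi that act on a schema directly, without passing to its test instance. Blindness depends on which objects occur along paths, so reachability rules are a plausible tool. The second is how equality changes types I and II, particularly the case in which non-empty domains supply names for worlds.
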